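\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dom}{dom}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\lo}[1]{\exp^{-1}_{#1}}
\newcommand{\Adv}{\textsc{Advance}}

\begin{document}

\title{\textbf{Optimal Newton-Type Methods for Strongly Monotone Generalized Equations on Hadamard Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of evaluations of $V$ and $\nabla V$ needed to solve $V(p)+Z(p)\ni0_p$ is studied on Hadamard manifolds with curvature at least $-\kappa^2$. The sum is $\mu$-strongly monotone, $\nabla V$ is $L$-Lipschitz, and $Z$ is a known monotone field with everywhere defined resolvents. Let $r$ bound the initial residual, and put $h=Lr/\mu^2\ge1$ and $\zeta=\kappa r/\mu$. A Newton method with exactly solved subproblems, which uses neither $L$ nor $\kappa$, reaches the residual $\epsilon r$ after
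\[
O\Big(h^{2/5}+\frac{\zeta}{\ln(2+\zeta h^{-2/5})}+\ln\ln\frac1\epsilon\Big)
\]
evaluations. For $\zeta\le\sqrt h$, the first two terms are optimal up to a constant factor, even among randomized algorithms. The first is needed in Euclidean spaces of large dimension, the second in the hyperbolic plane, and both on the cone of positive definite matrices of large size. The corresponding result is proved for methods of every higher order.
\end{abstract}

\section{Introduction}

Let $\M$ be a Riemannian manifold, $V$ a differentiable vector field and $Z$ a set-valued vector field. The generalized equation
\begin{equation}\label{eq:GE}
p\in\Omega,\qquad V(p)+Z(p)\ni0_p
\end{equation}
includes variational inequalities and the optimality conditions of composite and constrained minimization. Louzeiro, Silva, Yuan and Zhang \cite{LSYZ} proved local and semi-local convergence theorems for an inexact Newton method that applies to \eqref{eq:GE}. They assume metric regularity, and they stress that no condition on the geometry is needed. Their theorems start near a solution, or from a small residual. We ask how much work it takes to get there, and whether this work is also independent of the geometry.

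In Euclidean space, the answer for monotone problems was found recently. The bound $O(\epsilon^{-2/3})$ of Monteiro and Svaiter \cite{MS} for second-order methods was improved in \cite{Halpern}. The optimal exponent $2/5$, which matches the lower bound of \cite{ChenLB}, was then reached in \cite{ZhangH,ZhangX,JY}, and without logarithmic loss in \cite{ZhangX}.

On manifolds, most lower bounds concern minimization. Negative curvature obstructs first-order acceleration \cite{HM,CB}. In particular, Criscitiello and Boumal \cite{CB} show that deterministic first-order methods need on the order of $\zeta/\ln\zeta$ queries or more, where $\zeta$ is the radius of the problem in units of the curvature radius. For nonsmooth convex minimization, $\zeta$ multiplies the Euclidean complexity \cite{Cris,Wu}. Han \cite{Han} studies higher-order methods for strongly convex minimization, and contrasts geodesic convexity with horospherical convexity, under which the Euclidean rate survives.

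We treat \eqref{eq:GE} on Hadamard manifolds with curvature at least $-\kappa^2$, when $V+Z$ is $\mu$-strongly monotone. This is a stronger regularity assumption than that of \cite{LSYZ}. We count evaluations of $V$ and its derivatives; the field $Z$ and the manifold are known. With the Kantorovich number $h=Lr/\mu^2\ge1$ and $\zeta=\kappa r/\mu$, we prove that the worst-case complexity over such problems and manifolds is
\begin{equation}\label{eq:law}
\Theta\Big(h^{2/5}+\frac{\zeta}{\ln(2+\zeta h^{-2/5})}\Big)\qquad\text{for all }\ 0\le\zeta\le\sqrt h .
\end{equation}
Thus curvature adds to the Euclidean complexity and does not multiply it. It costs only a constant factor up to $\zeta=h^{2/5}$, although the exponential map may by then distort distances exponentially in $h^{2/5}$. Beyond this threshold it becomes the main cost, and the logarithm in \eqref{eq:law} is exact. For $Z=0$ on a hyperbolic space, $\zeta\le\sqrt h$ holds automatically; see Section~\ref{sec:app}. We know of no earlier matching bounds in terms of curvature for Newton-type methods applied to \eqref{eq:GE}.

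The method linearizes a proximal step at the end of a geodesic shot along the current residual. If the result fails a test, the step is replaced by two steps of half the length. The main estimate, Lemma~\ref{lem:turn}, shows that a failure forces the path that follows to turn, and strong monotonicity limits the total turning. The lower bound hides an ideal point of the hyperbolic plane digit by digit. A steep convex wall around a geodesic pays for the convexity lost in hiding it.

The paper has the following plan. Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:class} describes the class of problems. Section~\ref{sec:conv} gives the method and the upper bound, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:app} treats positive definite matrices and merely monotone problems. Two technical proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

Throughout, $\M$ is a finite-dimensional Hadamard manifold with sectional curvature in $[-\kappa^2,0]$. We write $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$, $\B_R[p]$ for a closed ball, and $\Pi_\Omega$ for the projection onto a closed convex set $\Omega$. We use the following standard facts \cite{BH,doCarmo}.
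\begin{enumerate}
\item[(G1)] The map $\lo p$ is $1$-Lipschitz. The map $\exp_p$ is $e^{\kappa R}$-Lipschitz on the ball of radius $R$ about $0_p$.
\item[(G2)] The gradient of $\frac12d^2(\cdot,p)$ at $q$ is $-\lo qp$. Its Hessian $S$ satisfies $S\ge I$ and $S\lo qp=\lo qp$.
\item[(G3)] The distance between two geodesics is a convex function of their common parameter, and $\Pi_\Omega$ is $1$-Lipschitz.
\end{enumerate}

A set-valued field $T$ is \emph{$\mu$-strongly monotone on $\Omega$} if
\begin{equation}\label{eq:mon}
\langle y,\lo pq\rangle+\langle y',\lo qp\rangle\le-\mu\,d^2(p,q),\qquad p,q\in\Omega,\ y\in T(p),\ y'\in T(q).
\end{equation}
It is \emph{monotone} if this holds with $\mu=0$. Inequality \eqref{eq:mon} implies
\begin{equation}\label{eq:eb}
\mu\,d(p,q)\le\|y\|+\|y'\|.
\end{equation}
By (G2), the field $q\mapsto-\lo qp$ is $1$-strongly monotone.

We say that a monotone field $Z$ \emph{has resolvents} if for all $p\in\M$ and $\lambda>0$ there is $q$ with $\lo qp\in\lambda Z(q)$. Subdifferentials of proper lower semicontinuous convex functions have resolvents, and so do normal cones of nonempty closed convex sets; see \cite{LLM} for background. The next lemma is proved in the Appendix.

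\begin{lemma}\label{lem:brouwer}
Let $Z$ be monotone and have resolvents. Then its graph is closed. If $W$ is a continuous vector field, $o\in\dom Z$ and $R>0$, there are $q\in\B_R[o]$ and $t\ge0$ such that $t\lo qo\in W(q)+Z(q)$, with $t=0$ if $d(q,o)<R$.
\end{lemma}

\section{Strongly Monotone Generalized Equations}\label{sec:class}

Fix an integer $m\ge2$. The Taylor model of $V$ at $x$ is
\[
V_x(q):=P_{xq}\sum_{j=0}^{m-1}\frac1{j!}\nabla^jV(x)[v,\dots,v],\qquad v=\lo xq .
\]
Newton's method is the case $m=2$. Larger $m$ requires no additional argument.

\begin{definition}
For $\mu,L,r>0$, the class $\mathcal P(\M;\mu,L,r)$ consists of the problems \eqref{eq:GE}, given with $p_0\in\M$ and $z_0\in Z(p_0)$, such that:
\begin{enumerate}
\item[(A1)] $Z$ is monotone and has resolvents;
\item[(A2)] $0<r_0:=\|V(p_0)+z_0\|\le r$, and $\Omega$ is closed, convex and contains $\dom Z\cap\B_{3r_0/\mu}[p_0]$;
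\item[(A3)] $V$ is of class $C^{m-1}$, and $\|V(q)-V_x(q)\|\le L\,d^m(x,q)$ for $x,q\in\Omega$;
\item[(A4)] $T:=V+Z$ is $\mu$-strongly monotone on $\Omega$.
\end{enumerate}
\end{definition}

Condition (A3) holds if $\nabla^{m-1}V$ is $L$-Lipschitz on $\Omega$ with respect to parallel transport. Put
\begin{equation}\label{eq:par}
D=\frac r\mu,\qquad h=\frac{LD^{m-1}}{\mu},\qquad \zeta=\kappa D,\qquad H=h^{\frac2{3m-1}},\qquad \Psi=H+\frac{\zeta}{\ln(2+\zeta/H)}.
\end{equation}
The numbers $h$ and $\zeta$ do not change when the metric or the fields are multiplied by positive constants.

Call a pair $(p,y)$ \emph{admissible} if $p\in\Omega$, $y\in T(p)$ and $\|y\|\le r_0$. We call $\|y\|$ its \emph{residual}, and we put $D_0=r_0/\mu$. For $x,p\in\Omega$ and $\nu\ge0$, the Newton subproblem is
\begin{equation}\label{eq:sub}
q\in\Omega,\qquad V_x(q)+Z(q)\ni\nu\lo qp .
\end{equation}
The model $V_x$ need not be monotone, so solvability requires a proof.

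\begin{lemma}\label{lem:exist}
Assume (A1)--(A4). Let $(p,y)$ be admissible and $\nu\ge0$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:GE} has a unique solution $\bar p$, and $d(p,\bar p)\le\|y\|/\mu$.
\item[(ii)] The field $T_\nu(q):=T(q)-\nu\lo qp$ has a unique zero $\bar q$ in $\Omega$, and $(\mu+\nu)d(p,\bar q)\le\|y\|$.
\item[(iii)] Let $x\in\Omega$ and $R=d(x,\bar q)$. If $R\le2D_0$ and $3L(2R)^{m-1}\le\mu+\nu$, then \eqref{eq:sub} has a solution $q$ with $d(x,q)\le3R/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All balls used below lie in $\B_{3D_0}[p_0]$, so the points supplied by Lemma~\ref{lem:brouwer} belong to $\Omega$. Uniqueness follows from \eqref{eq:eb}.

(i) Lemma~\ref{lem:brouwer} on $\B_{2D_0}[p_0]$ gives $t\lo qp_0\in T(q)$. By \eqref{eq:mon}, $(\mu+t)d(q,p_0)\le r_0$. Hence $q$ is interior to the ball and $t=0$. The distance bound is \eqref{eq:eb}. In particular, the points of all admissible pairs lie in $\B_{2D_0}[p_0]$.

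(ii) We may assume $\nu>0$. The field $T_\nu$ is $(\mu+\nu)$-strongly monotone on $\Omega$, and $y\in T_\nu(p)$. The same argument on $\B_{D_0}[p]$ gives $\bar q$ and the bound. The pair $(\bar q,\nu\lo{\bar q}p)$ is admissible, so $\bar q\in\B_{2D_0}[p_0]$.

(iii) If $R=0$, take $q=\bar q$. Otherwise, Lemma~\ref{lem:brouwer} on $\B_{R/2}[\bar q]$, with $W(q)=V_x(q)-\nu\lo qp$, gives
\[
t\lo q\bar q+V(q)-V_x(q)\in T_\nu(q).
\]
By \eqref{eq:mon} and (A3), $(\mu+\nu+t)d(q,\bar q)\le L(3R/2)^m<(\mu+\nu)R/2$. Hence $t=0$, and $q$ solves \eqref{eq:sub}.
\end{proof}

\section{Convergence}\label{sec:conv}

A \emph{Newton step} with data $(x,p,\nu)$ evaluates the model $V_x$. It fails if \eqref{eq:sub} has no solution. Otherwise it takes a solution $q$ nearest to $x$, which exists because the solution set is closed. It then evaluates $V(q)$ and returns $(q,y^+)$, where
\[
y^+:=\nu\lo qp+V(q)-V_x(q)\in T(q).
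\]
This takes at most two queries. The method keeps a current pair $(p,y)$, initially $(p_0,V(p_0)+z_0)$, and uses the following recursive procedure.

\begin{quote}
$\Adv(\eta)$. Put $x=\Pi_\Omega\exp_p(-\eta y)$ and make a Newton step with data $(x,p,1/\eta)$. The call is \emph{accepted} if the step returns a pair with
\begin{equation}\label{eq:test}
\|y^+-\eta^{-1}\lo qp\|\le\delta/2,\qquad\text{where }\ \delta:=\|y+\eta^{-1}\lo pq\|.
\end{equation}
In that case, replace $(p,y)$ by $(q,y^+)$. Otherwise the call is \emph{rejected}: keep $(p,y)$ and run $\Adv(\eta/2)$ twice in succession.
\end{quote}

One \emph{cycle} of the method makes a Newton step with data $(p,p,0)$, adopts its result if there is one with $\|y^+\|\le\|y\|$, and then runs $\Adv(1/\mu)$. Cycles are repeated. Neither $L$ nor $\kappa$ is used.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $h\ge1$ and $0<\epsilon\le1/4$. On every problem in $\mathcal P(\M;\mu,L,r)$, the method finds $p\in\Omega$ and $y\in V(p)+Z(p)$ with $\|y\|\le\epsilon r$, and hence $d(p,\bar p)\le\epsilon D$, using at most
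\[
C\big(\Psi+\ln\ln(1/\epsilon)\big)
\]
queries.
\end{theorem}

In the next three lemmas, $(p,y)$ is admissible and $0<\eta\le1/\mu$.

\begin{lemma}\label{lem:descent}
An accepted call satisfies $\|y^+\|^2\le(1-\frac25\eta\mu)\|y\|^2-\frac14\delta^2$. In particular, the new pair is admissible.
\end{lemma}

\begin{proof}
Let $v=-\eta^{-1}\lo pq$ and $v^+=\eta^{-1}\lo qp$, so that $\|v\|=\|v^+\|$. By \eqref{eq:mon}, $\langle y,v\rangle\ge\langle y^+,v^+\rangle+\eta\mu\|v\|^2$. Therefore
\[
\delta^2=\|y-v\|^2\le\|y\|^2-\|y^+\|^2+\|y^+-v^+\|^2-2\eta\mu\|v\|^2 .
\]
With \eqref{eq:test}, this gives $\|y^+\|^2\le\|y\|^2-\frac34\delta^2-2\eta\mu\|v\|^2$. Finally, $\|y\|^2\le(\delta+\|v\|)^2\le\frac54(\delta^2+4\|v\|^2)$ and $\eta\mu\le1$. Hence $\frac12\delta^2+2\eta\mu\|v\|^2\ge\frac25\eta\mu\|y\|^2$.
\end{proof}

Let $\bar q$ be the point of Lemma~\ref{lem:exist}(ii) for $\nu=1/\eta$. The error in the direction of the shot is
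\[
\Delta:=\|y+\eta^{-1}\lo p\bar q\|\le2\|y\|.
\]

\begin{lemma}\label{lem:accept}
Let $\Lambda=e^{4\kappa\eta\|y\|}$. If $3L(\eta\Lambda)^m(2\Delta)^{m-1}\le1$, then the call $\Adv(\eta)$ is accepted.
\end{lemma}

\begin{proof}
Let $x'=\exp_p(-\eta y)$ and $R=d(x,\bar q)$. Both $x'$ and $\bar q$ lie within $\eta\|y\|$ of $p$. By (G3) and (G1),
\[
R\le d(x',\bar q)\le\min\{2\eta\|y\|,\ \eta\Lambda\Delta\}.
\]
Thus $R\le2D_0$ and $3L(2R)^{m-1}\le1/(\eta\Lambda)$. By Lemma~\ref{lem:exist}(iii), the Newton step returns $q$ with $d(x,q)\le3R/2$. Since $d(p,x)\le\eta\|y\|$, we get $d(p,q)\le4\eta\|y\|$. So (G3) and (G1) also give $d(x,q)\le d(x',q)\le\eta\Lambda\delta$. Hence
\[
\|y^+-\eta^{-1}\lo qp\|\le L\,d^m(x,q)\le L(2R)^{m-1}\eta\Lambda\delta\le\delta/3.\qedhere
\]
\end{proof}

The method cannot observe $\Delta$. The next lemma bounds it by the steps taken afterwards, with a constant that does not depend on the curvature.

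\begin{lemma}\label{lem:turn}
Suppose that consecutive accepted calls start from $(p,y)$ and have lengths $\eta_1,\dots,\eta_n$ with sum $\eta$. Let $\delta_1,\dots,\delta_n$ be their quantities in \eqref{eq:test}. Then $\Delta\le\frac32\sum_{i=1}^n\delta_i$.
\end{lemma}

\begin{proof}
Let $(q_i,y_i)$ be the successive pairs, with $(q_0,y_0)=(p,y)$, and let $t_i=\eta_1+\dots+\eta_i$. Let $\gamma\colon[0,\eta]\to\M$ be the broken geodesic with $\gamma(t_i)=q_i$, and put $v=-\dot\gamma$. By \eqref{eq:test},
\[
\|y_{i-1}-v(t_{i-1}+)\|=\delta_i,\qquad\|y_i-v(t_i-)\|\le\delta_i/2 .
\]
So the jump of $v$ at $t_i$, for $0<i<n$, has norm $\theta_i\le\delta_i/2+\delta_{i+1}$.

Put $w(t)=tv(t)-\lo{\gamma(t)}p$, which vanishes on the first segment. On each segment, (G2) gives
\[
\nabla_{\dot\gamma}w=(I-S)v=t^{-1}(I-S)w .
\]
Since $S\ge I$, the norm of $w$ does not increase along a segment. Therefore
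\begin{equation}\label{eq:w}
\|w(t)\|\le\sum_{0<t_i<t}t_i\theta_i .
\end{equation}
The vector $y_n-\eta^{-1}\lo{q_n}p=y_n-v(\eta-)+w(\eta)/\eta$ belongs to $T_{1/\eta}(q_n)$. By \eqref{eq:eb} for $T_{1/\eta}$,
\begin{equation}\label{eq:end}
\eta^{-1}d(q_n,\bar q)\le\frac{\delta_n}2+\sum_i\frac{t_i}\eta\,\theta_i .
\end{equation}

Next put $a(t)=t^{-1}\lo p\gamma(t)$, which equals $-v(0+)$ on the first segment. Let $G$ be the differential of $\lo p$ at $\gamma(t)$. Then $\|G\|\le1$ and $G\lo{\gamma(t)}p=-\lo p\gamma(t)$. It follows that $a'=-t^{-2}Gw$. Integration and \eqref{eq:w} give
\begin{equation}\label{eq:start}
\|y+a(\eta)\|\le\delta_1+\sum_i\Big(1-\frac{t_i}\eta\Big)\theta_i .
\end{equation}
By (G1), $\Delta\le\|y+a(\eta)\|+\eta^{-1}d(q_n,\bar q)$. Adding \eqref{eq:end} and \eqref{eq:start} yields $\Delta\le\delta_1+\sum_i\theta_i+\delta_n/2\le\frac32\sum_i\delta_i$.
\end{proof}

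\begin{proposition}\label{prop:cycle}
Let $h>0$ and $0<\theta\le1$. Started from an admissible pair with $\|y\|\le\theta r$, the procedure $\Adv(1/\mu)$ stops after $O(1+\theta^{2/5}\Psi)$ queries, with an absolute constant. It multiplies the residual by at most $e^{-1/5}$.
\end{proposition}

\begin{proof}
Put $\rho=\theta r$. The residual never increases, and $\Delta\le2\rho$. By Lemma~\ref{lem:accept}, all sufficiently short calls are accepted. Hence the calls form a finite binary tree, with $n$ accepted and $n-1$ rejected calls. The accepted lengths add up to $1/\mu$. Lemma~\ref{lem:descent} gives the factor $e^{-1/5}$ and the bound $\sum\delta_i^2\le4\rho^2$, whence
\begin{equation}\label{eq:budget}
\textstyle\sum_{i=1}^n\delta_i\le2\rho\sqrt n .
\end{equation}

Let $N=\max\{1,8\theta^{2/5}\Psi\}$ and $Q=\zeta/H$. Then $\theta\zeta/N\le\frac18\ln(2+Q)$. Also $8\Psi\ge H\sqrt{2+Q}$, because $\ln(2+Q)\le\sqrt{2+Q}$. Since $m-1\ge(3m-1)/5$ and $m\le(3m-1)/2$, we obtain
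\begin{equation}\label{eq:N}
\theta^{m-1}h\,e^{4m\theta\zeta/N}\le\big(\theta^{2/5}H\big)^{\frac{3m-1}2}(2+Q)^{\frac m2}\le N^{\frac{3m-1}2}.
\end{equation}

Consider a rejected call at depth $j$, so that $\eta=2^{-j}/\mu$, and suppose $2^j\ge N$. Then $\Lambda\le e^{4\theta\zeta/N}$. Lemma~\ref{lem:accept} and \eqref{eq:N} give
\[
\Big(\frac{2\Delta}\rho\Big)^{m-1}>\frac{2^{jm}}{3\theta^{m-1}h\Lambda^m}\ge\frac13\Big(\frac{2^j}N\Big)^mN^{-\frac{m-1}2},
\qquad\text{so}\qquad\Delta>\frac{2^j\rho}{6N^{3/2}} .
\]
Lemma~\ref{lem:turn} applies to the accepted descendants of this call. Different calls at depth $j$ have disjoint sets of descendants. By \eqref{eq:budget}, at most $18\sqrt{nN}\,N2^{-j}$ calls at depth $j$ are rejected. These bounds add up to at most $36\sqrt{nN}$. The depths with $2^j<N$ contain at most $2N-1$ calls. Thus $n\le2N+36\sqrt{nN}$, and $n\le37^2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
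After $i$ cycles, the residual is at most $e^{-i/5}r$. By Proposition~\ref{prop:cycle}, the first $k$ cycles use $O(k+\Psi)$ queries.

Let $r_*=rh^{-1/(m-1)}\le r$ and $\xi=\|y\|/r_*$. Initially $\xi\le H^{5/2}$, so $\xi\le1/6$ after $O(1+\ln H)$ cycles. From then on, Lemma~\ref{lem:exist}(iii) applies with $x=p$ and $\nu=0$. The first Newton step of each cycle then has residual at most
\[
L\Big(\frac{3\|y\|}{2\mu}\Big)^m=\Big(\frac{3\xi}2\Big)^mr_*\le3\xi^2r_* .
\]
So each further cycle replaces $3\xi\le1/2$ by at most its square, and $O(\ln\ln(1/\epsilon))$ further cycles suffice.
\end{proof}

Some of the ingredients have Euclidean origins. The predictor $x$, and the use of the Cauchy--Schwarz inequality to amortize prediction errors, come from \cite{ZhangX}; see also \cite{ZhangH,JY}. Those methods are built on an anchored iteration. Here the anchor is replaced by bisection and Lemma~\ref{lem:turn}, so that $\kappa$ enters only through the length of a single step. The test \eqref{eq:test} is a relative error criterion in the spirit of \cite{SS}.

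\section{Lower Bounds}\label{sec:lower}

An \emph{algorithm} knows $\M,\Omega,Z,p_0,z_0$ and the parameters. It may be randomized and may query any point of $\M$. A query returns the germ of $V$ at that point, and hence every derivative that exists there.

\begin{theorem}\label{thm:lower}
There is $c\in(0,1/4]$, depending only on $m$, with the following property. Let $h\ge1$. Suppose that an algorithm makes at most $N$ queries and, on each problem in $\mathcal P(\M;\mu,L,r)$, returns a point within $cD$ of $\bar p$ with probability at least $1/2$.
\begin{enumerate}
\item[(i)] If $\M$ is the hyperbolic plane of curvature $-\kappa^2$ and $\zeta\le h^{1/m}$, then $N+1\ge c\,\zeta/\ln(2+\zeta/H)$. This holds even if $Z=0$ and $V$ is the gradient of a strongly convex function.
\item[(ii)] If $\M=\mathbb R^n$ with $n\ge H^5$, then $N+1\ge cH$. This holds even if $Z=0$.
\item[(iii)] Each bound remains valid if $\M$ contains the corresponding space as a totally geodesic submanifold, with $Z$ its normal cone.
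\end{enumerate}
The fields used in (i) and (ii) have $\nabla^{m-1}V$ $L$-Lipschitz on $\Omega$.
\end{theorem}

From now on, constants may depend on $m$. For (i), we use the half-plane $\{x_2>0\}$ with metric $(dx_1^2+dx_2^2)/x_2^2$ and orthonormal frame $E_i=x_2\partial_{x_i}$. Let $0<\lambda\le1$ and $A=\lambda^{1-m}$. Define $G$ by $G(0)=0$ and
\begin{equation}\label{eq:G}
uG'(u)=K(u):=2t^2+A|t|^{m+1},\qquad t=\frac u{\sqrt{1+u^2}} .
\end{equation}
For $a\in\mathbb R$, put
\[
F_a=\ln x_2+G\Big(\frac{x_1-a}{x_2}\Big),\qquad\varrho_a=\sqrt{(x_1-a)^2+\lambda^2x_2^2}.
\]
Without the term containing $A$, the function $F_a$ would be the Busemann function of the ideal point $a$. That term is the wall around the geodesic $x_1=a$. The function $F_a$ is smooth off this geodesic, and its derivatives of order $m$ are locally Lipschitz. Bounds on derivatives of order $m+1$ are meant wherever these exist.

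Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:glue}
There is $C_1\ge2$, depending only on $m$, such that the following holds. The function $F_a$ is convex and $\|\nabla^{m+1}F_a\|\le C_1A$. Let $\rho>0$, $0<\vartheta\le1/C_1$ and $a'=a\pm\vartheta\rho$. Then on the shell $\{\rho\le\varrho_a\le2\rho\}$, the function $F=F_a+\chi(\varrho_a/\rho)(F_{a'}-F_a)$ satisfies
\[
\Hess F\ge-C_1\vartheta\lambda^2I,\qquad\|\nabla^{m+1}F\|\le C_1A .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Rescale so that $\kappa=1$; then $D=\zeta$. We may assume that $\zeta$ exceeds a large constant, since otherwise the claim is trivial for small $c$. Let $Q=\zeta/H$ and
\[
\lambda=\max\big\{\zeta^{-1/2},(\zeta^m/h)^{1/(m-1)}\big\},\qquad\vartheta=\frac1{C_1\zeta\lambda^2},\qquad\ell=\frac\zeta{C_2},
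\]
where $C_2\ge1$ is fixed below. Then $\lambda\le1$ and $A\le h/\zeta^m$. Moreover $\zeta\lambda^2=\max\{1,Q^{(3m-1)/(m-1)}\}$. Hence $\vartheta\le1/C_1$ and $\ln(4/\vartheta)=O(\ln(2+Q))$.

\emph{The family.} Let $\rho_i=(\lambda/4)(\vartheta/4)^{i-1}$, and let $b$ be the largest integer with $\rho_{b+1}\ge e^{-\ell/4}$. Since $\lambda\ge\zeta^{-1/2}$, $Q\le\zeta$ and $\zeta$ is large,
\begin{equation}\label{eq:b}
b\ge c'\zeta/\ln(2+Q)
\end{equation}
for a constant $c'>0$. For signs $\omega_1,\dots,\omega_b$, put $a_0=0$, $a_i=a_{i-1}+\omega_i\vartheta\rho_i$, and
\[
U_i=\{\varrho_{a_i}\le2\rho_{i+1}\},\qquad 0\le i\le b .
\]
Given $\omega_1,\dots,\omega_{i-1}$, the two possible sets $U_i$ are disjoint, and both lie in $\{\varrho_{a_{i-1}}<\rho_i\}\subset U_{i-1}$. With $p_0=(0,1)$, define
\[
\widetilde F=F_{a_0}+\sum_{i=1}^b\chi(\varrho_{a_{i-1}}/\rho_i)\,(F_{a_i}-F_{a_{i-1}}),\qquad f=\widetilde F+\frac1\ell\,d^2(\cdot,p_0).
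\]
Near the $i$th shell, $\widetilde F$ has the form in Lemma~\ref{lem:glue}. Off the shells, it agrees locally with some $F_{a_i}$. Thus $\Hess\widetilde F\ge-I/\zeta$, and $f$ is $(1/\ell)$-strongly convex by (G2). Since $p_0\notin U_0$, we have $\grad f(p_0)=E_2$.

The function $d=d(\cdot,p_0)$ has Hessian $\coth d$ times the projection orthogonal to its gradient, and $d^2$ is smooth at $p_0$. Hence $\|\nabla^{m+1}d^2\|=O(1+d)$. It follows that $\|\nabla^{m+1}f\|\le C_2A$ on $\Omega=\B_{3\ell}[p_0]$, with $C_2$ independent of $\ell\ge1$. This fixes $C_2$.

The field $V=\mu\ell\grad f$ is $\mu$-strongly monotone and has $r_0=\mu\ell\le r$. The Lipschitz constant of $\nabla^{m-1}V$ on $\Omega$ is at most $\mu\zeta A\le\mu h\zeta^{1-m}=L$. With $Z=0$, the problem belongs to the class.

\emph{The solution.} Let $z=(a_b,e^{-\ell/2})$ and $p_0'=(a_b,1)$. Near $z$ we have $\widetilde F=F_{a_b}$, so $\grad\widetilde F(z)=E_2=(2/\ell)\lo zp_0'$. Since $d(p_0,p_0')\le1$, (G1) gives $\|\grad f(z)\|\le2/\ell$. Therefore $d(z,\bar p)\le2$.

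The set $U_b$ contains the Euclidean half-disc of radius $e^{-\ell/4}$ about $(a_b,0)$. The boundary of this half-disc is a geodesic at distance $\ell/4$ from $z$. Hence $\B_{\ell/5}[\bar p]\subset U_b$. If $c\le1/(5C_2)$, every successful output lies in $U_b$.

\emph{The information in a query.} Choose the signs independently and uniformly. Let a query at $p$ reveal $\omega_1,\dots,\omega_j$, where $j$ is the least index with $p\notin U_j$, or all the signs if there is no such index. This determines the germ of $f$ at $p$. Since $U_j$ depends only on $\omega_1,\dots,\omega_j$, the unrevealed signs remain independent and uniform.

Suppose that $k$ signs are known. The next query brings this number above $k+i$ only if $p\in U_{k+i}$. That holds for at most one of the $2^i$ possible continuations. So a query reveals at most $\sum_{i\ge0}2^{-i}=2$ new signs on average. Count the output as one more query. Success then reveals all $b$ signs, and Markov's inequality gives $1/2\le2(N+1)/b$. With \eqref{eq:b}, this proves (i).

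\medskip
(ii) We use a chain of flat gates, as in \cite{ZhangH}, with the random rotation argument of \cite{CDHS}. The proof is included because our class prescribes the initial residual.

Let $k\ge2$ be even and $\tau=1/(100k)$. Choose a smooth $\varphi$ that vanishes on $(-\infty,\tau/2]$ and satisfies $0\le\varphi'\le1$, $\varphi(t)\ge t-\tau$ and $|\varphi^{(m)}|=O(k^{m-1})$. Let $v_1,\dots,v_k$ be fixed orthonormal vectors. Let $v_{k+1},\dots,v_{2k}$ be a uniformly random orthonormal family in their orthogonal complement. Put
\[
V(x)=\Big(1+\frac1k\Big)x-\frac1k\sum_{i=1}^kv_i-\sum_{i=1}^{2k-1}\varphi(\langle x,v_i\rangle)\,v_{i+1}.
\]
The last sum is $1$-Lipschitz, so $V$ is $(1/k)$-strongly monotone. With $p_0=0$, the initial residual is $k^{-1/2}$, so $D=\sqrt k$. Take $\Omega=\B_{3\sqrt k}[0]$. Multiply $V$ by a fixed cutoff that equals $1$ for $\|x\|\le4\sqrt k$ and $0$ for $\|x\|\ge5\sqrt k$.

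The Lipschitz constant of $\nabla^{m-1}V$ on $\Omega$ is $O(k^{m-1})$, so the parameter $h$ of this problem is $O(k^{(3m-1)/2})$. We may assume that $H$ is large. Choose $k\le H/25$ comparable to $H$, and small enough that the rescaled problem belongs to $\mathcal P(\mathbb R^n;\mu,L,r)$.

The coordinates $\bar x_i=\langle\bar p,v_i\rangle$, with $\bar x_0=0$, satisfy $(1+1/k)\bar x_i\ge\bar x_{i-1}-\tau+\mathbf 1_{\{i\le k\}}/k$. Hence
\begin{equation}\label{eq:coord}
\bar x_i\ge e^{-2}-2k\tau>1/9,\qquad k\le i\le2k .
\end{equation}

Suppose that $N<k/2$. Add dummy queries, so that the queries and the output are $x^1,\dots,x^{k/2}$. Consider a fictitious run in which query $j$ is answered with the last sum restricted to $i<k+j$. In this run, $x^j$ depends only on the random seed and on $v_1,\dots,v_{k+j-1}$. Given these, each $v_i$ with $i\ge k+j$ is uniform on the unit sphere of a subspace of dimension at least $n-2k$. By Chebyshev's inequality,
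\[
\Pr\big(\|x^j\|\le5\sqrt k\ \text{ and }\ |\langle x^j,v_i\rangle|\ge\tau/2\big)\le\frac{10^6k^3}{n-2k}.
\]
There are at most $k^2$ such pairs $(i,j)$, and $n\ge(25k)^5$. So with probability at least $3/4$, none of these events occurs. In that case the fictitious answers are the true germs, and the two runs coincide. The output then has norm above $5\sqrt k$, or it has coordinates below $\tau/2$ for all $i\ge3k/2$. By $\|\bar p\|\le\sqrt k$ and \eqref{eq:coord}, its distance from $\bar p$ exceeds $D/15$. This contradicts the assumption if $c\le1/15$. Hence $N\ge k/2$.

\medskip
(iii) Let $\mathcal N\subset\M$ be the submanifold and $\pi=\Pi_{\mathcal N}$, which is smooth. Keep $\Omega\subset\mathcal N$. Let $Z$ be the normal cone of $\mathcal N$, and extend $V$ by $V(q)=P_{\pi(q)q}V(\pi(q))$. Geodesics between points of $\mathcal N$ stay in $\mathcal N$ and are orthogonal to the values of $Z$. So (A1)--(A4) hold with the same constants. The germ at $q$ is determined by the original germ at $\pi(q)$, and $d(\pi(q),\bar p)\le d(q,\bar p)$. Thus an algorithm on $\M$ yields one on $\mathcal N$.
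\end{proof}

Hiding a distant minimizer by small perturbations is the idea of \cite{HM,CB}. In \cite{CB}, the loss of convexity is absorbed by a squared distance function, and the resulting denominator is $\ln\zeta$. The wall in \eqref{eq:G} and the elongated shells allow much larger perturbations. This produces the denominator $\ln(2+\zeta/H)$ of Theorem~\ref{thm:upper}.

\section{Application}\label{sec:app}

Let $N^*(\M;\mu,L,r)$ be the least $N$ for which an algorithm as in Theorem~\ref{thm:lower} exists.

\begin{corollary}\label{cor:law}
Let $h\ge1$ and $\zeta\le h^{1/m}$. Then $N^*(\M;\mu,L,r)+1=\Theta(\Psi)$, with constants depending only on $m$, in each of the following cases:
\begin{enumerate}
\item[(i)] $\M$ is the product of $\mathbb R^n$, $n\ge H^5$, with the plane of constant curvature $-\kappa^2$;
\item[(ii)] $\M$ is the cone of positive definite $n\times n$ matrices with metric $\operatorname{tr}(up^{-1}vp^{-1})$, where $n\ge\max\{2,H^5\}$ and $\kappa^2=1/2$;
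\item[(iii)] $\M$ is the hyperbolic plane of curvature $-\kappa^2$ and $\zeta\ge H$. Here the same order holds for unconstrained strongly convex minimization.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper}, for $\epsilon=c$, with Theorem~\ref{thm:lower}. In (ii), the curvature of the plane spanned by orthonormal $u,v$ at the identity is $-\frac14\|uv-vu\|^2\in[-\frac12,0]$. The diagonal matrices form a totally geodesic $\mathbb R^n$. The matrices $\operatorname{diag}(p',I)$, with $p'$ of size $2\times2$ and determinant one, form a totally geodesic plane of curvature $-\frac12$. In (iii), the second term of $\Psi$ is at least $H/\ln3$.
\end{proof}

For $m=2$, Theorem~\ref{thm:upper} and case (i) give \eqref{eq:law}.

The restriction $\zeta\le\sqrt h$ has a geometric meaning. Let $\M$ be a hyperbolic space of curvature $-\kappa^2$, and let $Z=0$ and $r=r_0$. Suppose that $\nabla V$ is $L$-Lipschitz on $\Omega$. The Ricci identity gives $\kappa^2\|V\|\le2L$ on $\B_{3D}[p_0]$. By \eqref{eq:eb}, $\|V\|\ge2r$ on the boundary of this ball. Hence $\kappa^2r\le L$, which is the inequality $\zeta\le\sqrt h$.

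Tikhonov regularization carries the upper bound to merely monotone problems. The leading term is the optimal Euclidean one of \cite{ZhangX}, and its coefficient does not depend on the curvature.

\begin{corollary}
Assume (A1) and (A3), with $\Omega$ closed, convex and containing $\dom Z$. Let $T=V+Z$ be monotone, with a zero $\bar p$ within a known distance $D$ of $p_0$. Let $z_0\in Z(p_0)$ be given, let $0<\epsilon<r_0=\|V(p_0)+z_0\|$, and put $J=\lceil\log_2(4r_0/\epsilon)\rceil$. Then a pair with $y\in T(p)$ and $\|y\|\le\epsilon$ can be found with
\[
O\Big((LD^m/\epsilon)^{\frac2{3m-1}}+\kappa D\ln J+J\Big)
\]
queries, where the constant depends only on $m$.
\end{corollary}

\begin{proof}
Let $\mu_j=2^{-j}r_0/D$ and $Z_j(q)=Z(q)-\mu_j\lo qp_0$. Then $V+Z_j$ is $\mu_j$-strongly monotone. The field $Z_j$ has resolvents, by Lemma~\ref{lem:brouwer} on a large ball and the argument of Lemma~\ref{lem:exist}(i).

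Suppose that $p$ has residual at most $\mu_jD$ for $V+Z_j$, as $p_0$ does for $j=0$. The point $\bar p$ has the same property. So \eqref{eq:eb} gives $d(p,\bar p)\le2D$, and $d(p,p_0)\le3D$. Hence $p$ has residual at most $4\mu_jD$ for $T$, and at most $5\mu_{j+1}D$ for $V+Z_{j+1}$. Nine cycles reduce the latter to $\mu_{j+1}D$. At stage $J$, the residual for $T$ is at most $\epsilon$.

Let $H_j=(L(5D)^{m-1}/\mu_j)^{2/(3m-1)}$ and $\zeta=5\kappa D$. By Proposition~\ref{prop:cycle}, stage $j$ costs $O(1+H_j+\zeta/\ln(2+\zeta/H_j))$ queries. The numbers $H_j$ grow geometrically, so their sum is $O(H_J)$. The last term is $O(H_j)$ when $H_j\ge\zeta$. Over the remaining stages it is dominated by a harmonic sum, which is $O(\zeta\ln J)$. Finally, $\mu_J\ge\epsilon/(8D)$.
\end{proof}

\section{Conclusion}

For strongly monotone generalized equations on Hadamard manifolds with $\zeta\le\sqrt h$, the worst-case number of evaluations is given by \eqref{eq:law}. One Newton method attains it without knowing the curvature bound. The independence from geometry observed locally in \cite{LSYZ} therefore extends to the global cost up to $\zeta\asymp h^{2/5}$, and no further.

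Several questions remain open. We do not claim that Theorem~\ref{thm:upper} is sharp for $\zeta>h^{1/m}$. Our proof of the lower bound $H$ uses a large flat, and it does not cover hyperbolic spaces when $\zeta$ is much smaller than $H$. We have also counted only evaluations, and not the arithmetic cost of the subproblem \eqref{eq:sub}.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:brouwer}]
Let $z\in Z(q)$ and $z'\in Z(q')$. The function $\lambda\mapsto d(\exp_q\lambda z,\exp_{q'}\lambda z')$ is convex. By monotonicity, its right derivative at $0$ is nonnegative. Hence the resolvent $J_\lambda$, which sends $\exp_q\lambda z$ to $q$, is single-valued and $1$-Lipschitz. Since $z\in Z(q)$ is equivalent to $q=J_1(\exp_qz)$, the graph is closed.

The field $Z_\lambda(q)=-\lambda^{-1}\lo qJ_\lambda q$ is continuous. By Brouwer's theorem, the map $q\mapsto\Pi_{\B_R[o]}\exp_q(-W(q)-Z_\lambda(q))$ has a fixed point $q_\lambda$. The projection onto a ball is radial, so
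\[
W(q_\lambda)+Z_\lambda(q_\lambda)=t_\lambda\lo{q_\lambda}o,
\]
where $t_\lambda\ge0$, and $t_\lambda=0$ unless $d(q_\lambda,o)=R$.

Fix $z\in Z(o)$. If $d(q,o)=R$, then convexity of $d(\cdot,o)$ and the identity $o=J_\lambda(\exp_o\lambda z)$ give
\[
R+\frac\lambda R\langle Z_\lambda(q),\lo qo\rangle\le d(J_\lambda q,o)\le R+\lambda\|z\|.
\]
Therefore $t_\lambda R\le\|z\|+\max_{\B_R[o]}\|W\|$. So $t_\lambda$ and $Z_\lambda(q_\lambda)$ are bounded, and $d(q_\lambda,J_\lambda q_\lambda)\to0$ as $\lambda\to0$. The parallel transport of $Z_\lambda(q_\lambda)$ to $J_\lambda q_\lambda$ belongs to $Z(J_\lambda q_\lambda)$. Passing to a convergent subsequence proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Write $u=(x_1-a)/x_2$ and $s=\sqrt{u^2+\lambda^2}=\varrho_a/x_2$, and put
\[
w_0=\min\{s^{m+1},1\},\qquad w_1=\min\{s^{m-1},1\},\qquad w_2=\min\{s^{m+1},s^{-2}\}.
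\]
The frame satisfies $\nabla_{E_1}E_1=E_2$, $\nabla_{E_1}E_2=-E_1$ and $\nabla_{E_2}E_i=0$. For $e=\alpha E_1+\beta E_2$, we therefore have
\begin{equation}\label{eq:hess}
\Hess g(e,e)=(E_1^2g-E_2g)\alpha^2+2(E_2E_1g)\alpha\beta+(E_2^2g)\beta^2 .
\end{equation}

\emph{Step 1: convexity of $F_a$.} Let $\sigma=(1+u^2)^{-1/2}$, so that $t=u\sigma$ and $\sigma^2+t^2=1$. Put $\xi_1=\sigma(\sigma\alpha-t\beta)$ and $\xi_2=t(t\alpha+\sigma\beta)$. Since $E_1u=1$ and $E_2u=-u$, formulas \eqref{eq:hess} and \eqref{eq:G} give
\begin{align*}
\Hess F_a(e,e)&=G''(u)(\alpha-u\beta)^2+K(u)(\alpha^2+\beta^2)-\alpha^2\\
&=(\xi_1-\xi_2)^2+A|t|^{m-1}(m\xi_1^2+\xi_2^2).
\end{align*}
Thus $F_a$ is convex. We claim that
\begin{equation}\label{eq:coerc}
A(w_1\alpha^2+w_2\beta^2)\le C\big(\Hess F_a(e,e)+\lambda^2\beta^2\big).
\end{equation}

Since $\alpha=\xi_1+\xi_2$ and $\sigma t\beta=\sigma^2\xi_2-t^2\xi_1$, the second term of the Hessian is at least
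\[
\tfrac13A\big(|t|^{m-1}\alpha^2+|t|^{m+1}\sigma^2\beta^2\big).
\]
If $|u|\ge\lambda/2$, then $|t|\asymp\min\{s,1\}$ and $\sigma\asymp\min\{1,1/s\}$, and \eqref{eq:coerc} follows.

If $|u|<\lambda/2$, then $Aw_1=O(1)$ and $Aw_2=O(\lambda^2)$. Also $\xi_1-\xi_2=(\sigma^2-t^2)\alpha-2\sigma t\beta$, with $\sigma^2-t^2\ge3/5$ and $|2\sigma t|\le\lambda$. So \eqref{eq:coerc} follows from the first term of the Hessian.

\emph{Step 2: derivatives of $F_a$.} We have
\begin{equation}\label{eq:GK}
s^j|G^{(j)}(u)|\le CAw_0\quad(1\le j\le m+1),\qquad s^j|K^{(j)}(u)|\le CAw_2\quad(1\le j\le m).
\end{equation}
For $|u|\le1$, this follows from \eqref{eq:G} together with $|u|\le s\le\sqrt2$ and $s^2\le As^{m+1}$. For $|u|\ge1$, we have $s\asymp|u|$, and $K/A$ is a smooth function of $u^{-2}\in[0,1]$, uniformly in $A\ge1$. This gives both bounds again.

At a point where $\rho/2\le\varrho_a\le3\rho$, use the coordinates $X=x_1/\rho$ and $Y=\ln x_2$. All partial derivatives of $u$ are $O(s)$, and $\partial_YF_a=1-K(u)=O(A)$. The chain rule and \eqref{eq:GK} give
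\begin{equation}\label{eq:der}
\begin{aligned}
\partial_X^iF_a&=O(Aw_0)&&(1\le i\le m+1),\\
\partial_X^i\partial_Y^jF_a&=O(Aw_2)&&(j\ge1,\ 2\le i+j\le m+1).
\end{aligned}
\end{equation}

Here $E_2=\partial_Y$ and $E_1=(x_2/\rho)\partial_X$, with $x_2/\rho\asymp1/s$. A product of frame fields with $i$ factors $E_1$ is $(x_2/\rho)^i$ times a fixed combination of operators $\partial_X^i\partial_Y^j$. The connection coefficients are constant, so the components of $\nabla^{m+1}F_a$ are fixed combinations of such products, of lengths $1$ to $m+1$, applied to $F_a$. Since $w_2\le w_0\le s^i$ for $0\le i\le m+1$, we get $\nabla^{m+1}F_a=O(A)$. This holds everywhere, because $\rho$ is arbitrary.

\emph{Step 3: the perturbation.} On the shell,
\[
\Phi:=F_{a'}-F_a=\mp\int_0^\vartheta\partial_XF_{a\pm\theta\rho}\,d\theta .
\]
Since $\vartheta\le1/2$, the bounds \eqref{eq:der} apply to every intermediate centre, with comparable weights. So the partial derivatives of $\Phi$ of orders $0$ to $m$ are $O(\vartheta Aw_0)$, and they are $O(\vartheta Aw_2)$ if they involve $\partial_Y$. Those of order $m+1$ satisfy the same bounds without the factor $\vartheta$.

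The cutoff is a smooth function of $X-a/\rho$ and $(\lambda x_2/\rho)^2$. Its partial derivatives are $O(1)$. Those that involve $\partial_Y$ are $O(\lambda^2/s^2)$, and $\lambda^2/s^2\le w_2/w_0$. Hence $g=\chi(\varrho_a/\rho)\Phi$ satisfies the same bounds as $\Phi$. As in Step 2, $\nabla^{m+1}g=O(A)$.

Since $m\ge2$, the three coefficients in \eqref{eq:hess} are
\[
O\big(\vartheta A(w_0s^{-2}+w_2)\big),\qquad O(\vartheta Aw_0s^{-1}),\qquad O(\vartheta Aw_2).
\]
Now $w_0s^{-2}+w_2\le2w_1$ and $w_0s^{-1}=\sqrt{w_1w_2}$. With \eqref{eq:coerc}, we obtain
\[
|\Hess g(e,e)|\le C'\vartheta\big(\Hess F_a(e,e)+\lambda^2\beta^2\big).
\]
For $C_1\ge C'$ and $\vartheta\le1/C_1$, this gives $\Hess(F_a+g)\ge-C_1\vartheta\lambda^2I$.
\end{proof}

\end{document}
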